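# How Far Can a Discontinuous Neural Network for Non-Negative Sparse Approximation Be Pruned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arts et al. modeled the olfactory bulb by a parameter-free network whose equilibria solve a non-negative least squares problem. In simulations, it still denoised after 50–70% of its synapses were removed. We determine the asymptotic limit of this observation for an $N\times N$ dictionary with independent uniform entries, mixtures of a fixed number of odors, and Gaussian noise of fixed strength. The network may use any non-negative weight matrix with comparable column norms and at most $d$ non-zero entries per row and column. If its equilibrium is unique, a constant output signal-to-noise ratio requires $d$ of order at least $(N^2/\log N)^{1/3}$, however the weights are adapted to the dictionary. Removing the smallest weights attains this order, and we find the critical pruning ratio with its exact constant. If non-unique equilibria are admitted, the optimal order is $\sqrt N$. In contrast, tuned non-negative basis pursuit denoising can find the exact support as soon as $d/\log N\to\infty$.

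## I. Introduction

Synapses are costly and unreliable, so a neural model of signal recovery should work with few of them. Arts, Cordts, Gorin, Spehr and Mathar [1] describe the olfactory bulb by integrators that cannot become negative. The equilibria of their network solve a non-negative least squares (NNLS) problem. In their simulations it performs almost as well as non-negative basis pursuit denoising (NNBPDN), without a regularization parameter. With uniformly distributed weights, its output signal-to-noise ratio (SNR) stays above the input SNR when the smallest 50–70% of the weights are deleted.

Recovery without regularization is well understood when the decoder uses the matrix that produced the measurements [2]–[4]. Pruning breaks this assumption, because the receptors still respond according to the dense dictionary. Their responses share a large positive mean, which a sparse network without a threshold must explain by recruiting false neurons. We show that, at a unique equilibrium, noise prevents this false activity from being spread thinly.

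Our contributions concern a uniform $N\times N$ dictionary, a fixed number of odors and Gaussian noise of fixed strength. The weights are non-negative and have comparable column norms. The table gives the number of synapses per row and column for reaching a fixed output SNR with probability $0.9$.

| Decoder | Synapses |
|---|---|
| Network with a unique equilibrium | $\Theta\big((N^2/\log N)^{1/3}\big)$ |
| Network with non-unique equilibria admitted | $\Theta(\sqrt N)$ |
| NNBPDN with a tuned parameter | any $d$ with $d/\log N\to\infty$ suffices |

The lower bounds allow arbitrary rewiring and reweighting within this class. The first row is the relevant one for asymptotically stable networks, and the pruning rule of [1] attains it. For that rule and for random synaptic failure, we also compute the output SNR up to a factor $1+o(1)$.

Section II collects background and Section III defines the model. Section IV treats arbitrary wirings. Section V analyzes the two pruning rules, Section VI gives the comparison with NNBPDN, and Section VII concludes.

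## II. Background

We write $\|\cdot\|$ for the Euclidean norm and $t^+=\max\{t,0\}$. Logarithms are natural. The relation $a\sim b$ means $a/b\to1$, in probability for random quantities, and $a\asymp b$ means that $a/b$ stays between positive constants. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

### A. Non-Negative Least Squares

Let $V\ge0$ have non-zero columns $v_1,\dots,v_N$. A vector $\hat x\ge0$ minimizes $\|Vx-u\|$ over $x\ge0$ exactly when its residual $r=u-V\hat x$ satisfies

$$\langle v_j,r\rangle\le0,\qquad \hat x_j\langle v_j,r\rangle=0\qquad\text{for all }j. \tag{1}$$

Since the columns have non-negative inner products, (1) implies

$$\hat x_j\le \langle v_j,u\rangle^+/\|v_j\|^2. \tag{2}$$

All minimizers share the fit $V\hat x=\Pi u$, where $\Pi$ projects onto the cone generated by the columns. The map $\Pi$ is monotone and piecewise linear, and both $\Pi$ and $I-\Pi$ are 1-Lipschitz. Outside finitely many hyperplanes, the derivative of $\Pi$ is an orthogonal projector. The function $\frac12\|u-\Pi u\|^2$ is convex with gradient $u-\Pi u$.

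### B. Tail Bounds

We use three classical results on independent random variables $X_i$.

- *Bernstein's inequality* [5, Sec. 2.8]. If the $X_i$ are centered and $\sum_i\mathrm E|X_i|^n\le\frac{n!}2\upsilon b^{n-2}$ for all $n\ge2$, then $\mathrm P(|\sum_i X_i|>t)\le2\exp\big(-t^2/(2\upsilon+2bt)\big)$.
- *Convex concentration* [5, Thm. 6.10]. If $X_i\in[0,1]$ and $f$ is convex and 1-Lipschitz, then $\mathrm P(f(X)>\mathrm Ef(X)+t)\le e^{-t^2/2}$.
- *Cramér's theorem* [6]. Let the $X_i$ be centered, with total variance one and $|X_i|\le b$. If $b(1+T)^3\to0$, then $\mathrm P(\sum_i X_i>t)$ is asymptotic to the standard normal tail, uniformly for $0\le t\le T$.

## III. System Model

The dictionary $W\in[0,1]^{M\times N}$, $M\le N$, has independent uniform entries. Up to normalization, this is the rectangular dictionary of [1], whose olfactory model has $M=N$.

Fix $s$, positive amplitudes $\xi_1,\dots,\xi_s$ with sum one, and $\sigma>0$. The mixture $x_0$ carries these amplitudes at $s$ distinct, uniformly random positions, which form the set $S$. The input is

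$$u=Wx_0+\eta,\qquad \eta\text{ distributed as }\mathcal N(0,\sigma^2I),$$

with $W$, $x_0$ and $\eta$ independent. We use Gaussian noise, whereas [1] pairs this dictionary with uniform noise. Constants $c,C$ may depend on the fixed parameters.

The network has weights $V\in\mathbb R_{\ge0}^{M\times N}$. Its state obeys $\dot x_j=\langle v_j,u-Vx\rangle$ when $x_j>0$ and $\dot x_j=\langle v_j,u-Vx\rangle^+$ when $x_j=0$. Its equilibria are the solutions of (1), as shown in [1]. They form a convex set, so an asymptotically stable equilibrium must be unique. Since pruning represents the loss of synapses, it changes $V$ and leaves $W$ intact.

The output SNR of an equilibrium is

$$\rho=\|\hat x_S\|^2/\|\hat x_{S^c}\|^2 .$$

Arts et al. average this ratio. We study it in probability, because its denominator can vanish with positive probability.

Columns of $V$ correspond to mitral cells and rows to granule cells. We call $V\ge0$ a **$(d,D)$-wiring** if:

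- each column has at most $d$ non-zero entries;
- each row has at most $D$ non-zero entries;
- the column norms are positive and within a factor two of each other.

## IV. Denoising Analysis

We first limit the number of active neurons at a unique equilibrium. We then bound the output SNR of every wiring, and finally show what changes without uniqueness.

### A. Number of Active Neurons

**Lemma 1.** *Fix $W$, $x_0$ and a matrix $V\ge0$ with unit columns. Let $\mathcal U_z$ be the set of inputs whose equilibrium is unique and satisfies $\|\hat x_{S^c}\|^2\le z$. Let $k$ count the positive entries of $\hat x_{S^c}$. For $z>0$ and $\lambda\ge1$,*

$$\mathrm E\big[k\,\mathbf 1\{u\in\mathcal U_z\}\big]\le 6z\lambda^2/\sigma^2+15+Ne^{-\lambda^2/2}.$$

*Proof.* Put $a=\sigma/\lambda$. On $\mathcal U_z$, at most $z/a^2$ entries of $\hat x_{S^c}$ exceed $a$. The expected number of indices with $\langle v_j,\eta\rangle>\sigma\lambda$ is at most $Ne^{-\lambda^2/2}$. The remaining active indices $j\notin S$ are counted by the sets

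$$A_j=\{u\in\mathcal U_z:\ 0<\hat x_j\le a,\ \langle v_j,\eta\rangle\le\sigma\lambda\}.$$

Let $u\in A_j$. Increasing $\hat x_j$ by $a$ gives a solution of (1) for the input $u+av_j$, with the same residual and support. This solution is also unique. Otherwise there would be $q\ne0$ with $Vq=0$ and $q\ge0$ off the support of $\hat x$, and $\hat x+tq$ would be a second equilibrium for $u$ for small $t>0$. Hence

$$A_j+av_j\subseteq A_j':=\{u\in\mathcal U_{z+3a^2}:\hat x_j>a\}.$$

On $A_j$, this translation multiplies the Gaussian density by

$$\exp\big(-a\langle v_j,\eta\rangle/\sigma^2-a^2/(2\sigma^2)\big)\ge e^{-3/2}>1/5 .$$

Thus $\mathrm P(A_j)\le5\mathrm P(A'_j)$. Each input lies in at most $z/a^2+3$ of the sets $A_j'$, so $\sum_j\mathrm P(A_j)\le5z/a^2+15$. Adding the three contributions proves the lemma. ∎

### B. A Bound for Every Wiring

The next result needs only

$$W\in[0,1]^{M\times N},\qquad \|W-\tfrac12\mathbf 1\mathbf 1^T\|_{\rm op}\le\sqrt N. \tag{3}$$

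The random dictionary satisfies (3) w.h.p., since this operator norm is at most $(1/\sqrt3+o(1))\sqrt N$ [7]. The wiring may depend on $W$ in any way.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $\log N\le d\le D\le N/C$, let $W$ satisfy (3), and let $V$ be a $(d,D)$-wiring. With probability at least $1-\varepsilon$ over $x_0$ and $\eta$, every equilibrium satisfies*

$$\rho\le CD^2/N, \tag{4}$$

*and, if the equilibrium is unique,*

$$\rho\le C\,\frac DN\sqrt{d\log D}. \tag{5}$$

*Proof.* Normalize the columns, which changes $\rho$ by at most a factor four. Cauchy–Schwarz in each row gives $\|Vx\|^2\le D\|x\|^2$. Put

$$\ell_j=\|v_j\|_1\in[1,\sqrt d],\qquad Q=\|\ell\|^2\ge N,\qquad h=V^Tu .$$

With $H=(1+2\sigma)\sqrt d$ and $C_1=4s(1+\sigma^2)/\varepsilon$, consider the events

$$\langle u,V\ell\rangle\ge Q/4,\qquad \max_jh_j\le H,\qquad \sum_{j\in S}(h_j^+)^2\le C_1Q/N. \tag{6}$$

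We have $\langle\frac12\mathbf 1,V\ell\rangle=Q/2$. By Jensen's inequality over the amplitudes and (3),

$$\mathrm E\langle u-\tfrac12\mathbf 1,V\ell\rangle^2\le(1+\sigma^2)\|V\ell\|^2\le(1+\sigma^2)DQ .$$

So the first event fails with probability at most $16(1+\sigma^2)D/N$. Since $h_j\le\ell_j+\langle v_j,\eta\rangle$ and $d\ge\log N$, the second fails with probability at most $1/N$. The sum in the third has mean at most $s(1+\sigma^2)Q/N$, so that event fails with probability at most $\varepsilon/4$. For large $C$, (6) holds with probability at least $1-3\varepsilon/4$, and $N/D\ge64sC_1$.

Assume (6). By (2), $\|\hat x_S\|^2\le C_1Q/N$, and so $\|\hat x_S\|_1\le\frac18\sqrt{Q/D}$. By (1), $\langle V\hat x,V\ell\rangle\ge\langle u,V\ell\rangle\ge Q/4$. Therefore

$$\|V\hat x\|\ge\tfrac14\sqrt{Q/D},\qquad \|V\hat x_{S^c}\|\ge\tfrac18\sqrt{Q/D}\ge1 .$$

The second inequality gives $\|\hat x_{S^c}\|^2\ge Q/(64D^2)$, which proves (4). It also gives $\|\hat x_{S^c}\|_1\ge1$. Moreover, (1) and (2) yield

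$$\frac Q{16D}\le\|V\hat x\|^2=\langle h,\hat x\rangle\le \frac{C_1Q}N+H\|\hat x_{S^c}\|_1 .$$

Hence $\|\hat x_{S^c}\|_1\ge m:=\max\{1,Q/(32DH)\}$.

Apply Lemma 1, conditionally on $x_0$, with $\lambda=2\sqrt{\log D}$ and $z=\delta m/\lambda$. If (6) holds and $u\in\mathcal U_z$, Cauchy–Schwarz gives $k\ge m^2/z=m\lambda/\delta$. By Markov's inequality, this has probability at most

$$\frac{\delta}{m\lambda}\Big(\frac{6\delta m\lambda}{\sigma^2}+15+\frac N{D^2}\Big)\le\frac{6\delta^2}{\sigma^2}+15\delta+32(1+2\sigma)\delta .$$

Choose the constant $\delta$ so that this is at most $\varepsilon/4$. Outside the exceptional events, a unique equilibrium has $\|\hat x_{S^c}\|^2>z$. Then $\rho\le C_1Q/(Nz)\le32C_1DH\lambda/(\delta N)$, which is (5). ∎

### C. Non-Unique Equilibria

The bound (4) is attained by devoting a few neurons to the background and replicating them. Call an equilibrium *symmetric* if identical columns carry equal states. A network started from rest preserves this symmetry.

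**Theorem 2.** *Let $M=N$, $d/\log N\to\infty$ and $d=o(N)$, and fix $\varepsilon\in(0,\frac12)$. There is a matrix $V$, depending only on $W$, such that with probability at least $1-\varepsilon-o(1)$ it is a $(d,d)$-wiring and every symmetric equilibrium has $\rho\ge c\varepsilon d^2/N$.*

*Proof.* Form $n=\lfloor N/b\rfloor$ disjoint blocks of $b=2\lfloor d/2\rfloor$ rows, and put $\delta=\frac12\min_i\xi_i$. Let $f_k$ equal $1$ on the first half of block $k$, $1-\delta$ on its second half, and zero elsewhere.

Fill $nR$ columns with $R=\lfloor\varepsilon b/(2s)\rfloor$ copies of each $f_k$. In every other column, keep $w_{ij}$ only if $w_{ij}>1-d/(2N)$ and row $i$ lies in the first half of a block. Call these columns ordinary. W.h.p. each has $(1+o(1))d/4$ non-zero entries, and no row has more than $d$. Normalizing all columns then gives a $(d,d)$-wiring and changes $\rho$ by a bounded factor, so we work before normalization.

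With probability at least $1-\varepsilon$, all columns in $S$ are ordinary. Consider any NNLS solution that uses only these columns and the $f_k$, with coefficients $a_j$ and $t_k$. By Bernstein's inequality, w.h.p. and uniformly over blocks $k$ and ordinary $j$,

$$\langle f_k,u\rangle\sim\tfrac12\|f_k\|_1,\qquad \langle v_j,u\rangle=\tfrac d4\big(\tfrac12+\tfrac12x_{0j}+o(1)\big).$$

Also, each column in $S$ has inner product $o(d)$ with every $f_k$ and every other column in $S$. Now (2) gives $a_j=O(1)$, and (1) gives $t_k=t+o(1)$ with

$$t=\frac{2-\delta}{2(1+(1-\delta)^2)}\in\Big(\frac12,\ \frac12+\frac\delta4\Big].$$

For ordinary $j$ it follows that

$$\Big\langle v_j,u-\sum_kt_kf_k\Big\rangle=\tfrac d4\big(\tfrac12+\tfrac12x_{0j}-t+o(1)\big).$$

For $j\in S$, this forces $a_j\ge\delta/2$. For $j\notin S$ it is negative, and subtracting the contribution of $S$ keeps it negative. The restricted solution therefore satisfies (1) for the full network, and every equilibrium vanishes on the ordinary columns outside $S$. A symmetric equilibrium has

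$$\|\hat x_{S^c}\|^2=\sum_kt_k^2/R\le CN/(\varepsilon d^2),$$

which proves the claim. ∎

## V. Application: Pruning and Synaptic Failure

We now compute the output SNR for two concrete rules and deduce that (5) is attained.

### A. Model Description

Each synapse survives with probability $p$, so the pruning ratio is $1-p$. Under **magnitude pruning**, $v_{ij}=w_{ij}\mathbf 1\{w_{ij}>1-p\}$. Under **random failure**, each $w_{ij}$ is kept independently with probability $p$. In this section $d=pM$ and $D=pN$ are the mean numbers of synapses per column and row. For one pair $(w,v)$ of entries, define

$$\mu=\mathrm Ev,\qquad \gamma^2=\mathrm{Var}\,v,\qquad \kappa=\mathrm{Cov}(w,v)/\gamma^2,$$

$$\beta=\tfrac12-\kappa\mu,\qquad \omega^2=\sigma^2+\|\xi\|^2\big(\tfrac1{12}-\kappa^2\gamma^2\big).$$

If $p$ is bounded away from one, then $\mu\asymp\gamma^2\asymp p$ and $\kappa\asymp\beta\asymp\omega\asymp1$ (see the Appendix).

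**Theorem 3.** *Consider either rule, with $M\le N$, $p$ bounded away from one and $d\ge(\log N)^{12}$. W.h.p. the equilibrium is unique, $\|\hat x_S-\kappa x_0\|=o(1)$ and $\max_{j\notin S}\hat x_j\le C\sqrt{(\log N)/d}$. Moreover,*

$$\rho\sim\frac{\kappa^2\mu\gamma\,\|\xi\|^2}{2\beta\omega}\sqrt{M\log(D^2/d)}. \tag{7}$$

### B. Analysis

We prove Theorem 3 conditionally on $x_0$. Put $L=\log N$, $\nu=M\gamma^2\asymp d$, $\tilde v_j=v_j-\mu\mathbf 1$ and

$$\zeta=u-\kappa Vx_0-\beta\mathbf 1 .$$

The entries of $\zeta$ are independent, centered and sub-Gaussian, with variance $\omega^2$. The choice of $\kappa$ gives $\mathrm E[v_{ij}\zeta_i]=0$ for all $j$, including $j\in S$.

Call an event *typical* if it fails with probability at most $e^{-cL^2}$. An intersection of polynomially many typical events is typical. By Bernstein's inequality and the Gaussian tail bound, typically and uniformly in $j$,

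$$\begin{gathered}\mathbf 1^Tv_j\sim\mu M,\qquad \|v_j\|^2\asymp d,\qquad \|\tilde v_j\|^2\sim\langle\tilde v_j,v_j\rangle\sim\nu,\\ |\langle v_j,\zeta\rangle|\le L\sqrt d,\qquad\langle v_j,u\rangle\le Cd,\\ \|\zeta\|^2\sim\omega^2M,\qquad\|\eta\|\le C\sqrt M,\qquad\|\eta\|_\infty\le L .\end{gathered} \tag{8}$$

**Step 1: the fit.** Let $\mathcal I$ contain all column indices, or all but one index outside $S$. Let $x$ be an NNLS solution using the columns in $\mathcal I$, and write its residual as $\zeta-\Delta$. We claim that typically

$$\|\Delta\|\le\sqrt M/L^2,\qquad\|\Delta\|_\infty\le CL^2. \tag{9}$$

Since $\mathbf 1^TVx\le\sqrt M\|u\|\le CM$, the bounds (8) and (2) give $\|x\|_1\le C/p$ and $\|x\|_\infty\le C$. Let $\bar v$ be the average of the columns in $\mathcal I\setminus S$. By convex concentration, typically

$$\|\bar v-\mu\mathbf 1\|\le C\sqrt{d/N}. \tag{10}$$

Let $x^\circ$ equal $\kappa x_0$ on $S$ and spread the mass $\beta/\mu$ evenly over $\mathcal I\setminus S$. Then $u-Vx^\circ=\zeta+f$, where $f=(\beta/\mu)(\mu\mathbf 1-\bar v)$ and $\|f\|^2\le CM/D$. Conditions (1) imply

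$$\|V(x-x^\circ)\|^2\le\langle\zeta+f,V(x-x^\circ)\rangle\le CL\sqrt d/p+\|f\|\,\|V(x-x^\circ)\| .$$

As $\Delta=V(x-x^\circ)-f$, we obtain $\|\Delta\|^2\le CML/\sqrt d\le CM/L^5$.

For the second bound, let $x'$ be the least-norm solution with row $i$ omitted. Comparing both objectives at $x$ and $x'$ gives $|u_i-(Vx)_i|\le|u_i-(Vx')_i|$. The vector $x'$ is independent of row $i$, and typically $\|x'\|_1\le C/p$ and $\|x'\|_\infty\le C$ as above. Given such an $x'$, the sum $(Vx')_i$ has independent terms in $[0,C]$ and bounded mean, so it is typically at most $L^2$. Together with (8), this proves (9).

**Step 2: the true neurons.** Let $\Pi$ project onto the cone of the columns outside $S$. For $b$ supported on $S$, set

$$y=u-V(\kappa x_0+b),\qquad F(b)=\tfrac12\|y-\Pi y\|^2 .$$

For every equilibrium, $\hat x_S-\kappa x_0$ minimizes the convex function $F$ subject to $\kappa x_0+b\ge0$.

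Fix a small $b$. The entries of $y$ have mean $\beta_b=\beta-\mu\mathbf 1^Tb>0$. The first argument of Step 1, using only columns outside $S$, gives $\Pi y=\beta_b\mathbf 1+\Delta_b$ with $\|\Delta_b\|=o(\sqrt M)$ w.h.p. For $j\in S$,

$$\partial_jF(b)=-\langle v_j,y-\beta_b\mathbf 1\rangle+\langle v_j,\Delta_b\rangle .$$

The first term has mean $\nu b_j$ and variance $O(d)$.

For the second term, note that $y_i$ is a bounded variable plus independent Gaussian noise. Bayes' formula gives

$$\pi_i:=\mathrm E[v_{ij}\mid y_i]\le\mu e^{C(1+|y_i|)},\qquad\text{so}\qquad\mathrm E\|\pi\|^2\le Cp^2M .$$

Given $y$ and the columns outside $S$, the mean of $|\langle v_j,\Delta_b\rangle|$ is at most $\|\pi\|\,\|\Delta_b\|$, which is $o(d)$ in probability.

Thus $\nabla F(b)/\nu\to b$ in probability. By (8), $\nabla F/\nu$ has a bounded Lipschitz constant, so the convergence is uniform on a small ball. On any fixed small sphere around zero, the gradient therefore points outward w.h.p. By convexity, $\|\hat x_S-\kappa x_0\|\to0$ in probability.

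**Step 3: removing one false neuron.** Fix $j\notin S$. Let $\Pi_j$ project onto the cone of all other columns, let $J_j$ be its derivative, and let $\Delta_j$ be the corresponding error from Step 1.

Given $W$ and $V$, the map $\eta\mapsto\eta+\Delta_j$ is injective, because $\Pi_j$ is monotone. Its Jacobian determinant is $2^{\operatorname{rank}J_j(u)}$. A change of variables in the Gaussian integral gives

$$\mathrm E\Big[2^{\operatorname{rank}J_j(u)}\exp\Big(-\frac{2\langle\eta,\Delta_j\rangle+\|\Delta_j\|^2}{2\sigma^2}\Big)\Big]\le1 .$$

By Markov's inequality, (8) and (9), typically $\operatorname{rank}J_j(u)\le CM/L^2$.

Both $J_j(u)$ and $\Delta_j$ are independent of $v_j$. The conditional mean of $\|J_j(u)\tilde v_j\|^2$ is $\gamma^2\operatorname{rank}J_j(u)$. Convex concentration and Bernstein's inequality show that typically

$$\|J_j(u)\tilde v_j\|\le C\sqrt d/L,\qquad|\langle\tilde v_j,\Delta_j\rangle|\le\sqrt d/L. \tag{11}$$

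We extend the first bound along a segment. Put $t_0=C_2\sqrt{L/d}$, with $C_2$ chosen in Step 4. Given $W$ and $V$ with $\|v_j\|^2\le Cd$, Cauchy–Schwarz for the Gaussian likelihood ratio gives

$$\mathrm P(u-tv_j\in\mathcal B)\le e^{t^2\|v_j\|^2/(2\sigma^2)}\,\mathrm P(u\in\mathcal B)^{1/2}\le N^{C}\,\mathrm P(u\in\mathcal B)^{1/2}$$

for every measurable set $\mathcal B$ and $t\in[0,t_0]$. Let $\mathcal B$ consist of the inputs at which $J_j$ does not exist or violates (11). Averaging over $W$ and $V$ shows that $u-tv_j\notin\mathcal B$ is typical for each $t$. By Fubini's theorem and Markov's inequality, w.h.p. the exceptional $t\in[0,t_0]$ have measure at most $N^{-3}$, for all $j\notin S$ simultaneously.

The residual $r_j(t)=(I-\Pi_j)(u-tv_j)$ is $\|v_j\|$-Lipschitz in $t$. At non-exceptional $t$, its derivative is $-(I-J_j)v_j$, and

$$\langle\tilde v_j,(I-J_j)v_j\rangle\sim\nu,\qquad\|(I-J_j)v_j\|^2\ge(1-o(1))\nu. \tag{12}$$

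The first relation follows from (8) and (11). The second follows from the first by Cauchy–Schwarz.

**Step 4: a common threshold.** Put $\Gamma=\gamma\|\zeta\|\sim\omega\sqrt\nu$ and $g_j=\langle\tilde v_j,\zeta\rangle/\Gamma$ for $j\notin S$. Given a $\zeta$ satisfying (8), the $g_j$ are independent and identically distributed. Each is a standardized sum with terms bounded by $CL/\sqrt d$. By Cramér's theorem, their tails are asymptotically normal on $[0,L]$. In particular, $\max_jg_j\le2\sqrt L$ w.h.p.

Since $r_j(0)=\zeta-\Delta_j$, (11) gives

$$\langle\tilde v_j,r_j(0)\rangle=\Gamma\big(g_j+O(1/L)\big).$$

By (1), $\langle\bar v,r_j(0)\rangle\le0$, so (10) gives $\mu\mathbf 1^Tr_j(0)\le C\sqrt d$. Hence $\langle v_j,r_j(0)\rangle\le C\sqrt{dL}$, with $C$ independent of $C_2$.

For every equilibrium, $\hat x_j$ minimizes the convex function $\frac12\|r_j(t)\|^2$ over $t\ge0$, and the full residual is $r=r_j(\hat x_j)$. The derivative of this function is $-\langle v_j,r_j(t)\rangle$. By (12), it is positive at $t_0$ when $C_2$ is large. Thus $\hat x_j<t_0$, as the theorem asserts.

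Define $\theta=-\mu\mathbf 1^Tr/\Gamma$, which does not depend on $j$. Integrating the first relation of (12) from $0$ to $\hat x_j$ yields

$$\langle v_j,r\rangle=\Gamma\big(g_j-\theta+O(1/L)\big)-(1+o(1))\nu\hat x_j .$$

With $\tau=\omega/\sqrt\nu$, conditions (1) now give, uniformly in $j\notin S$,

$$\hat x_j=(1+o(1))\,\tau\,\big(g_j-\theta+O(1/L)\big)^+. \tag{13}$$

**Step 5: the false power.** Sum the entries of $V\hat x=\kappa Vx_0+\beta\mathbf 1+\Delta$. By (8), (9) and Step 2,

$$\|\hat x_{S^c}\|_1\sim\beta/\mu. \tag{14}$$

Let $\varphi$ be the standard normal density, and define $\lambda>0$ by

$$N\tau\varphi(\lambda)/\lambda^2=\beta/\mu .$$

Then $\varphi(\lambda)/\lambda^2\asymp\sqrt d/D\to0$, so $\lambda^2\sim\log(D^2/d)$ and $\lambda=O(\sqrt L)$. Also, $k_0:=N\varphi(\lambda)/\lambda\asymp M\lambda/\sqrt d$ tends to infinity and is $o(M)$.

For fixed real $\delta$ and $q=0,1,2$, we claim that

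$$\sum_{j\notin S:\ g_j>\lambda+\delta/\lambda}(g_j-\lambda-\delta/\lambda)^q\ \sim\ e^{-\delta}\,q!\,k_0/\lambda^q. \tag{15}$$

Integrating the normal tail gives this formula for the conditional mean, for all $q\le4$. Values $g_j>L$ contribute negligibly, because $|g_j|\le N$ and $\mathrm P(g_j>L\mid\zeta)\le e^{-L^2/2}$. For $q\le2$, the relative variance is therefore $O(1/k_0)$, and Chebyshev's inequality proves (15).

Use $q=1$ with arbitrarily small $\delta$ of both signs. By monotonicity in the threshold, (13) and (14) force $\lambda(\theta-\lambda)\to0$ in probability. The case $q=2$ then gives

$$\|\hat x_{S^c}\|^2\sim\frac{2\tau^2k_0}{\lambda^2}=\frac{2\tau\beta}{\mu\lambda}.$$

Together with $\|\hat x_S\|^2\sim\kappa^2\|\xi\|^2$, this is (7).

**Step 6: uniqueness.** By (13) and the case $q=0$, w.h.p. every equilibrium has $o(M)$ positive entries. It suffices to show that any $n\le M/2$ columns are linearly independent.

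The probability that some $n$ columns are supported on fewer than $n$ rows is at most $(N^2e^{-d/2})^n$, and the sum over $n$ tends to zero. By Hall's theorem, w.h.p. any such set of columns can be matched to distinct rows through non-zero entries. The resulting minor is a non-zero polynomial in those entries. Given the zero pattern, they have a joint density, so the minor is almost surely non-zero. This completes the proof of Theorem 3. ∎

### C. Critical Pruning Ratio

Let $M=N$. For fixed $p\in(0,1)$, (7) has order $\sqrt{N\log N}$, so every fixed pruning ratio is acceptable in a large network. For magnitude pruning with $p\to0$, it becomes

$$\rho\sim\frac{\|\xi\|^2}{4\omega_0}\,p^{3/2}\sqrt{N\log(pN)},\qquad\omega_0^2=\sigma^2+\frac{\|\xi\|^2}{12}.$$

Random failure is worse by the factor $8\sqrt3$. Solving for $p$ locates the transition.

**Corollary 1.** *Fix $\rho_0>0$ and $\delta\in(0,1)$, and consider magnitude pruning with $M=N$ under the assumptions of Theorem 3. Put*

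$$p_*=\Big(\frac{24\,\omega_0^2\rho_0^2}{\|\xi\|^4\,N\log N}\Big)^{1/3}.$$

*W.h.p., $\rho>\rho_0$ if $p\ge(1+\delta)p_*$, and $\rho<\rho_0$ if $p\le(1-\delta)p_*$.*

Taking $\rho_0$ to be the input SNR gives the acceptance criterion used in [1]. Theorem 3 also shows that (5) has the right order when $d$ and $D$ differ.

**Corollary 2.** *Let $M=N$, and let the budgets $d,D$ satisfy $4(\log N)^{12}\le d\le D=o(N)$. Deleting entries of $W$ gives a matrix that w.h.p. is a $(d,D)$-wiring with a unique equilibrium and $\rho\asymp(D/N)\sqrt{d\log D}$.*

*Proof.* Keep $\lfloor Nd/D\rfloor$ rows and apply magnitude pruning to them with $p=D/(2N)$. Zero rows do not affect the equilibria. The mean column degree lies in $[d/4,d/2]$, and the mean degree of a retained row is $D/2$. Bernstein's inequality gives the wiring conditions, and Theorem 3 gives the rest. ∎

## VI. Application: Comparison with Basis Pursuit Denoising

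### A. The Effect of a Tuned Parameter

NNBPDN minimizes $\frac12\|Vx-u\|^2+\alpha\|x\|_1$ over $x\ge0$. Its parameter can cancel the background that the network has to fit.

**Proposition 1.** *Consider magnitude pruning with $M=N$, $p\to0$ and $d=pN$, where $d/\log N\to\infty$. For $\alpha=d(\frac12+\frac14\min_i\xi_i)$, w.h.p. every NNBPDN solution has support exactly $S$.*

*Proof.* By Bernstein's inequality, w.h.p. and uniformly in $j$, we have $\|v_j\|^2\sim d$ and $\langle v_j,u\rangle=d(\frac12+\frac12x_{0j}+o(1))$. As in (2), optimality gives

$$x_j\le(\langle v_j,u\rangle-\alpha)^+/\|v_j\|^2 .$$

So $x$ vanishes outside $S$ and is bounded on $S$. Distinct columns in $S$ have inner product $o(d)$ w.h.p. If $x_j=0$ for some $j\in S$, then $\langle v_j,u-Vx\rangle>\alpha$, contradicting optimality. ∎

Tuning thus gives infinite output SNR with nearly logarithmic connectivity, where the output SNR of every equally sparse wiring tends to zero by (4). This gap concerns denoising by the network itself. In the range of Theorem 3, a threshold applied afterwards still identifies $S$.

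### B. Relation to Existing Work

The closest earlier result is the pruning experiment in [1], which gives no bound. Slawski and Hein [2], Kueng and Jung [3] and Abdalla [4] prove guarantees for NNLS with $V=W$, including sparse binary matrices in [4]. For $V\ne W$, Herman and Strohmer [8] treat basis pursuit under small relative perturbations, while [9] and [10] design regularized estimators for noisy or missing entries. Koyuncu [11] analyzes magnitude pruning in feedforward networks. We know of no earlier bound on NNLS denoising that covers all sparse wirings.

Several proof ideas have precedents. Thresholded Gaussian descriptions such as (13) are known for the lasso with dense centered Gaussian matrices [12]. Omitting one row or column follows the approach of El Karoui [13]. Lemma 1 is related to Stein-type formulas for the degrees of freedom of cone projections [14], and the change of variables in Step 3 is akin to conic Steiner formulas [15].

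## VII. Conclusion

For a dense uniform dictionary, the network of [1] can lose all but a fraction $\Theta((N\log N)^{-1/3})$ of its synapses and still denoise. No $(d,d)$-wiring with a unique equilibrium improves this order. Giving up uniqueness, and with it asymptotic stability, lowers the requirement to $\Theta(\sqrt N)$ synapses per cell. A tuned regularization parameter lowers it to nearly logarithmic.

These results concern equilibria, fixed sparsity and Gaussian noise of fixed positive variance. They do not cover signed weights or widely different column norms, and the constant in Theorem 1 is not claimed to be optimal.

## Appendix: Moments of the Pruning Rules

For magnitude pruning, put $q=1-p$. Direct integration gives

$$\mu=\frac{1-q^2}2,\qquad \mathrm Ev^2=\mathrm E[wv]=\frac{1-q^3}3,$$

$$\mathrm{Cov}(w,v)=\frac{p(1+q+4q^2)}{12},\qquad \beta=\frac{q^2\,\mathrm Ev^2}{2\gamma^2}\ge\frac{q^2}2 .$$

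Since $\mu^2\le p\,\mathrm Ev^2$, we have $q\,\mathrm Ev^2\le\gamma^2\le\mathrm Ev^2$. As $p\to0$, $\mu\sim\gamma^2\sim p$ and $\kappa,\beta\to\frac12$.

For random failure,

$$\mu=\frac p2,\qquad\gamma^2=\frac{p(4-3p)}{12},\qquad\kappa=\frac1{4-3p},\qquad\beta=\frac{2(1-p)}{4-3p}.$$

For both rules, $\sigma^2\le\omega^2\le\sigma^2+\frac1{12}$.
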